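\documentclass{elsart}

\begin{document}

\begin{frontmatter}

\title{Rounds and Bandwidth in Dynamic Asymmetric Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gagie converted any dynamic instantaneous compression algorithm over $n$
possible messages into a single-round protocol, in which a server sends
$O(n^{1/k}\log n)$ bits per message and its clients send at most $k$ times
the compressed length plus two bits per message. We show that with
$r\le\lceil\log n\rceil$ rounds and the same bound for the clients, the
server need send only $n^{1/(k+k^2+\cdots+k^r)}\log^{O(1)}n$ bits. For
deterministic error-free protocols this is optimal to within a
polylogarithmic factor. With one round and constant $k$, we reduce the
server's bound to the optimal $O(n^{1/k})$. For constant $k>1$ and any bound
between $\log^4 n$ and $n$ on the server's bits, we also determine to within
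an additive constant how many rounds randomized error-free protocols need.
\end{abstract}

\begin{keyword}
Data compression; asymmetric communication; round complexity.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

On many links a server can transmit much faster than its clients, and every
exchange between them costs a round trip. Adler and Maggs~\cite{AM01} showed
that a server can spend its spare bandwidth to shorten its clients'
transmissions, if it knows how their messages are distributed.
Gagie~\cite{Gag08} did without that knowledge and used one round per
message, but his server's transmissions are long. We ask how much shorter
they can be if a few more rounds are allowed.

In the \emph{dynamic} problem, clients deliver a sequence $S$ of messages to
the server, one at a time, each from a set of size $n\ge2$. The server
remembers the earlier messages. A client knows nothing about the other
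clients' messages, not even how many there have been. In the \emph{static}
problem there is one client, whose message is drawn from a distribution with
entropy $H$ that only the server knows. A round is a transmission from the
server followed by a reply. Throughout, transmissions are self-delimiting,
the server must always recover the message, and bounds on the server's bits
hold in the worst case. An $r$-round protocol never uses more than $r$
rounds for a message. We count communication only, not running time.

Gagie proved that if a dynamic instantaneous compression algorithm encodes
$S$ in $B$ bits then, for any $k\ge1$, the clients need send only $kB+2|S|$
bits, provided the server sends $O(n^{1/k}\log n)$ bits per message. He also
proved that with one round the exponent $1/k$ cannot be lowered. Gagie,
Navarro and Nekrich~\cite{GNN10} (see also~\cite{GNNO15}) later removed the
additive term for constant $k>1$. They stored a prefix code whose expected
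codeword length is at most $k$ times the minimum, again in
$O(n^{1/k}\log n)$ bits. For $k=1$, it is known that $O(n)$ bits suffice
with a constant additive loss~\cite{Gag06}.

Protocols with more rounds have been studied for the static problem.
Watkinson, Adler and Fich~\cite{WAF01} traded the server's bits against
rounds while the client sends $H+2$ bits in expectation. Adler, Demaine,
Harvey and P\v{a}tra\c{s}cu~\cite{ADHP06} considered clients that send
$O(H+1)$ bits in expectation. For these, $O(\log\log n)$ rounds suffice, and
they proved that $\Omega(\log\log n/\log\log\log n)$ are needed if the
server sends at most $2^{(\log n)^{1-\epsilon}}$ bits.

Our results are listed in Table~\ref{results}. The main one is that $r$
rounds reduce the exponent from $1/k$ to $1/\gamma$, where
\[\gamma=k+k^2+\cdots+k^r\ ,\]
and that no deterministic protocol achieves a smaller exponent. For example,
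when $k=2$ the server sends about $n^{1/2}$ bits with one round, $n^{1/6}$
with two and $n^{1/14}$ with three. When $k=1$ the exponent is $1/r$, which
is essentially the tradeoff of Watkinson {\it et al.} When $k>1$,
randomization makes the exponent fall like $\rho^{-r}$ instead of $k^{-r}$,
where $\rho>k$ is the unique solution of
\[\frac{\rho-1}{\ln\rho}=\int_0^1\rho^u\,du=k\ ;\]
for $k=2$ we have $\rho\approx3.51$. For constant $k$ we prove that this
rate is optimal, even for the static problem. In particular, we close the
gap left by Adler {\it et al.}: $\Theta(\log\log n)$ rounds are needed.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{c|c|c|c|c}
Reference & Server's bits & Clients' bits & Rounds & Lower bound\\ \hline
\cite{Gag08} & $O(n^{1/k}\log n)$ & $kB+2|S|$ & 1 & $n^{1/k-o(1)}$\\
Thm.~\ref{one} & $O(n^{1/k})$ & $kB+|S|$ & 1 & $\Omega(n^{1/k})$\\
Thm.~\ref{one} & $O(n^{1/k})$ & $kB$ & 1 & $\Omega(n^{1/k})$\\
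Thms.~\ref{main},~\ref{detlower} & $\tilde O(n^{1/\gamma})$ & $kB+2|S|$
  & $r$ & $\tilde\Omega(n^{1/\gamma})$\\
Thms.~\ref{random},~\ref{randlower} & $\tilde O(n^{1/\rho^{r-1}})$
  & $kB+2|S|$ & $r$ & $\tilde\Omega(n^{\Omega(1/\rho^r)})$
\end{tabular}
\end{center}
\caption{Bounds for the dynamic problem when $k\ge1$ is a constant and
$r\le\lceil\log n\rceil$; the third and fifth rows need $k>1$. The second
and last columns count the server's bits per message, and tildes hide
polylogarithmic factors. In the last row the protocols are randomized and
the clients' bound holds in expectation. In the others they are
deterministic.}
\label{results}
\end{table}

\section{Dynamic compression and few-round communication}
\label{compression}

Before reading each character, a dynamic instantaneous compression algorithm
has a prefix code for the whole alphabet, determined by the characters it
has already read. As in~\cite{Gag08}, our server runs the algorithm on the
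messages it has received, so it always knows the current code. We write
$\ell(x)$ for the length of the current codeword for $x$, and
$L=\lceil\log n\rceil$, where $\log$ means $\log_2$. Since $B$ is the sum of
these lengths over $S$, it is enough to bound the cost of sending one
message $x$ in terms of $\ell(x)$. Whenever both parties know a list of
lengths that satisfies Kraft's inequality, they can build the same canonical
prefix code with those lengths.

We begin with one round. Gagie's server names in full each message with a
short codeword. Ours sends only a prefix of each name, like the fingerprints
in approximate membership testers~\cite{CFGMW78}, and the client supplies
the rest.

\begin{thm}
\label{one}
Let a dynamic instantaneous compression algorithm encode $S$ in $B$ bits.
For any $k\ge1$, there is a deterministic single-round protocol in which the
server sends $O(\min(k,\log n)\,n^{1/k})$ bits per message and the clients
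send at most $kB+|S|$ bits altogether. For constant $k>1$, there is one in
which these bounds are $O(n^{1/k})$ and $kB$.
\end{thm}

\begin{pf}
View the messages as $L$-bit strings and let $J=\lfloor L/k\rfloor$. For
$1\le j\le J$, let $d_j=\lfloor(k-1)j\rfloor$ and let $Y_j$ be the set of
$(L-d_j)$-bit prefixes of the messages $x$ with $\ell(x)=j$. The server
sends $Y_1,\ldots,Y_J$. Since $\sum_j|Y_j|2^{-j}\le1$, both parties can give
a $j$-bit codeword to each pair $(j,y)$ with $y\in Y_j$.

The client looks for the least $j$ such that $Y_j$ contains a prefix $y$ of
its message $x$. If there is one, it sends 1, the codeword for $(j,y)$ and
the last $d_j$ bits of $x$, which is at most $kj+1$ bits. If there is none,
it sends 0 and $x$. When $\ell(x)\le J$, the client finds some
$j\le\ell(x)$. When $\ell(x)>J$, it sends at most $L+1<k\ell(x)+1$ bits
whether or not it finds one.

If $k>L$ then the server sends nothing, so assume $k\le L$. A set of size
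$N$ has at most $(eN/m)^m$ subsets of size at most $m\le N$. Taking
$N=2^{L-d_j}$ and $m=2^j$, we can encode $Y_j$ in at most $2^j(L-kj+3)$
bits. Putting $j=J-i$, the total is at most
\[2^J\sum_{i\ge0}2^{-i}\bigl(k(i+1)+3\bigr)=2^J(4k+6)=O(kn^{1/k})\ .\]

Now let $k>1$ be constant and $a=\lceil1/(k-1)\rceil$. The server names in
full the messages with $\ell(x)<a$, together with their lengths, using
$O(\log n)$ bits. These messages keep their codeword lengths. If there are
any others, then $F=1-\sum_{\ell(x)<a}2^{-\ell(x)}$ is a positive multiple
of $2^{1-a}$. In that case the server sends $Y_j$ for $a\le j\le(L+a)/k$,
now defined with $d_j=\min(\lfloor(k-1)j\rfloor-1,L)\ge0$. We drop the
client's leading bit, give each pair $(j,y)$ a codeword of length $j+1$, and
use an $a$-bit escape codeword in place of the leading 0. The pairs and the
escape each contribute at most $F/2$ to the Kraft sum, so this code exists.

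A client that uses $(j,y)$ sends $j+1+d_j\le kj$ bits, and one that escapes
sends $L+a$. By the same case analysis as before, each sends at most
$k\ell(x)$. The set $Y_j$ takes at most $2^j(L+a-kj+3)$ bits (as a bit
vector, if $2^{L-d_j}<2^j$), and these bounds sum to $O(n^{1/k})$.
\qed
\end{pf}

With more rounds, a client can send part of a hash of its message and the
server can answer with candidates. This idea is used by Adler and
Maggs~\cite{AM01} and in interactive Slepian--Wolf
coding~\cite{BR11,Koz15}. Once the client has sent $c$ hash bits, only about
$2^s$ messages with $\ell(x)\le c+s$ remain possible, so the server can list
them all. A client missing from the list has $\ell(x)>c+s$, and so can
afford to extend its hash to $k(c+s)$ bits. Iterating $c\mapsto k(c+s)$ for
$r$ rounds takes us from 0 to $\gamma s$.

To make this precise we must keep every list short, and avoid paying for a
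flag bit in every round. We start with a small family of hash functions,
obtained by sampling in the manner of Newman~\cite{New91}. Fix $r$ with
$1\le r\le L$ and let $t=\lceil\log(192r^2(L+3))\rceil$.

\begin{lem}
\label{hash}
For each positive integer $M\le2^{L+2}$, there is a family of $2^{O(L)}$
functions from the messages to $M$ buckets with the following property.
Suppose each message has weight 0 or $2^{-i}$, for an integer $i$ with
$t\le i\le L+2$, and the total weight is $V\le M$. Then some function in the
family puts weight at most $V/M+1/(8r)$ in every bucket.
\end{lem}

\begin{pf}
By Bernstein's inequality, a sum of independent $[0,1]$-valued variables
with mean $\mu$ exceeds $\mu+a$ with probability at most
$\exp(-a^2/(2\mu+2a/3))$. Fix the weights and choose a function uniformly at
random. Scaling by $2^t$ and taking $\mu\le2^t$ and $a=2^t/(8r)$, we see
that a given bucket is too heavy with probability at most
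$\exp(-2^t/(192r^2))\le1/(2M)$. Thus the function works with probability at
least $1/2$. There are at most $(L+3)^n$ choices of weights. Hence, with
positive probability, $\lceil n\log(L+3)\rceil+1$ independent random
functions include one that works for each choice.
\qed
\end{pf}

These families are fixed in advance, as part of the protocol. We now show
that $r$ rounds suffice for any code, once its lengths have been rounded up
into $r$ narrow windows. Given integers $s\ge0$ and
$0=c_0\le c_1\le\cdots\le c_{r-1}\le L$, call the intervals $[c_i,c_i+s]$
\emph{windows}. Let $f(j)$ be the least integer that is at least $\min(j,L)$
and either lies in a window or equals $L$.

\begin{lem}
\label{windows}
For any windows the server chooses, it can learn the client's message $x$ in
at most $r$ rounds, sending $O(2^sr^5L^3)$ bits while the client sends
$f(\ell(x))+2$.
\end{lem}

\begin{pf}
Let $\lambda(x)=f(\ell(x))+2$ and $w(x)=2^{-\lambda(x)}$. Since
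$w(x)\le(2^{-\ell(x)}+2^{-L})/4$, these weights sum to at most $1/2$. Let
$d_0=0$ and $d_i=\max(c_i-t,d_{i-1}+t)$ for $1\le i<r$. We maintain the
following invariant. If round $i$ is reached, then the client has sent
$d=d_{i-1}$ bits, both parties know the set $X$ of messages consistent with
the conversation so far, and
\[\theta=2^d\sum_{x\in X}w(x)\le\frac12+\frac{i-1}{4r}<\frac34\ .\]
This holds for $i=1$.

In round $i$ the server lists each $x\in X$ with $\lambda(x)\le d+s+2t$,
together with $\lambda(x)$. Since $\theta<1$, the list has at most
$2^{s+2t}$ entries, and $\lambda(x)>d$ for all $x\in X$. Since
$d\ge c_{i-1}-t$ and $t\ge2$, each unlisted $x\in X$ has
$f(\ell(x))>c_{i-1}+s$. If $i=r$, this means $\lambda(x)=L+2$. If $i<r$, it
means $f(\ell(x))\ge c_i$, so
\begin{equation}
\label{light}
\lambda(x)\ge\max(c_i,d+2t)=d_i+t\ .
\end{equation}

If $i=r$ or all of $X$ is listed, then both parties know $\lambda$ on $X$.
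They build a prefix code with lengths $\lambda(x)-d$, whose Kraft sum is
$\theta$, and the client sends its codeword.

Otherwise let $b=d_i-d$, so that $t\le b\le L+2$ by~(\ref{light}). Let
$\beta\le\theta$ be the listed messages' contribution to $\theta$, and let
$M=\lfloor(1-\beta)2^b\rfloor$. Give each unlisted $x\in X$ the weight
$2^{d_i}w(x)$, which is at most $2^{-t}$ by~(\ref{light}), and give all
other messages weight 0. The total is $V=2^b(\theta-\beta)$. Because
$1-\beta\ge1/4$, we have $M\ge(1-\beta)2^b(1-2^{2-t})$, so
\[\frac VM\le\frac{\theta-\beta}{1-\beta}\cdot\frac1{1-2^{2-t}}
\le\frac{\theta}{1-2^{2-t}}\le\theta+2^{2-t}\le\theta+\frac1{8r}<1\ .\]
By Lemma~\ref{hash}, some function in the family for $M$ puts weight at most
$\theta+1/(4r)$ in every bucket. Along with the list, the server sends $b$,
$M$ and the index of this function.

Both parties build a prefix code with a codeword of length $\lambda(x)-d$
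for each listed $x$ and one of length $b$ for each bucket. Its Kraft sum is
$\beta+M2^{-b}\le1$. A client whose message is listed sends that message's
codeword and stops. Any other client sends its bucket's codeword, and has
then sent $d_i$ bits. The new set $X$ consists of the unlisted members of
the old one that lie in this bucket, so the invariant holds for round $i+1$.

Whenever the client stops, it has sent exactly $\lambda(x)$ bits. In each
round the server sends $O(2^{s+2t}L)=O(2^sr^4L^3)$ bits.
\qed
\end{pf}

It remains to place the windows.

\begin{thm}
\label{main}
Let a dynamic instantaneous compression algorithm encode $S$ in $B$ bits.
For any $k\ge1$ and $1\le r\le\lceil\log n\rceil$, there is a deterministic
$r$-round protocol in which the server sends
\[O\left(n^{1/(k+k^2+\cdots+k^r)}\,r^5\log^3n\right)\]
bits per message and the clients send at most $kB+2|S|$ bits altogether.
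\end{thm}

\begin{pf}
Let $s=\lceil L/\gamma\rceil$, so $2^s\le4n^{1/\gamma}$. Let $a_0=0$ and
$a_i=\lfloor k(a_{i-1}+s+1)\rfloor$. Then $a_i\ge k(a_{i-1}+s)$, so
$a_r\ge\gamma s\ge L$. We apply Lemma~\ref{windows} with $c_i=\min(a_i,L)$.
It suffices to show that $f(j)\le kj$ for $1\le j\le L$.

If $j$ lies in a window then $f(j)=j$. If not, let $i$ be least with
$j\le a_i$, so $1\le i\le r$. Then $c_{i-1}=a_{i-1}<j$ and, as $j$ misses
that window, $j\ge a_{i-1}+s+1$. Hence $f(j)\le\min(a_i,L)\le kj$.
\qed
\end{pf}

The factor $k$ is attained only by lengths just beyond the end of a window.
The server can make such lengths unlikely by shifting a geometric sequence
at random, a standard device in online bidding~\cite{CKNY08}.

\begin{thm}
\label{random}
Let a dynamic instantaneous compression algorithm encode $S$ in $B$ bits.
For any $k>1$ and $1\le r\le\lceil\log n\rceil$, there is an $r$-round
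protocol in which only the server is randomized, it sends
$O(n^{1/\rho^{r-1}}r^5\log^3n)$ bits per message, and the clients send at
most $kB+2|S|$ bits in expectation.
\end{thm}

\begin{pf}
Let $s=\lceil L/\rho^{r-1}\rceil$. The server chooses $U$ uniformly from
$[0,1)$ and applies Lemma~\ref{windows} with
$c_i=\min(\lfloor s\rho^{i-1+U}\rfloor,L)$ for $1\le i<r$. Let
$1\le j\le L$. If $j\le s$ then $f(j)=j$. Otherwise, let $i$ be the least
integer such that $z=s\rho^{i-1+U}$ is at least $j$, so $1\le i\le r$. If
$i<r$ then $f(j)\le c_i\le z$, and if $i=r$ then $f(j)\le L\le z$. Since
$\log_\rho(z/j)$ is uniform on $[0,1)$, the expectation of $f(j)$ is at most
$j\int_0^1\rho^u\,du=kj$.
\qed
\end{pf}

In the static problem, the server can use a Huffman code and the best $U$
for its distribution. This gives a deterministic protocol with the same
bounds on rounds and on the server's bits, in which the client sends at most
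$kH+k+2$ bits in expectation.

\section{Incompressibility and few-round communication}
\label{incompressibility}

Throughout this section the server sends at most $\sigma\ge1$ bits per
message, and each message comes from a different client. Because
transmissions are self-delimiting, the bits exchanged so far determine whose
turn it is, or that the conversation is over. Once all coins are fixed, the
server follows a \emph{strategy}. For each string $u$, this specifies the
bits (possibly none) that the server sends between receiving $u$ and
receiving the client's next bit. We call the number of bits a client sends
the \emph{cost} of its message. The server never errs,\footnote{In the
static problem we require this even for messages with probability 0. That is
only a convenience, since we could mix an arbitrarily small multiple of the
uniform distribution into our hard distributions.} so against any strategy
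the strings sent for the $n$ messages form a prefix code. In particular, at
most $2^c$ messages have cost at most $c$.

Our lower bounds hold even for protocols tailored to one compression
algorithm, namely dynamic Shannon coding. If the $i$th message has occurred
$\nu$ times before, this algorithm spends
$\lceil\log((i-1+n)/(\nu+1))\rceil$ bits on it. Let $m=|S|$ and let $m_x$ be
the frequency of $x$ in $S$. The product of the fractions above is
${m+n-1\choose n-1}\,m!/\prod_xm_x!$. For any distribution $Q$, the
multinomial theorem gives $m!/\prod_xm_x!\le\prod_xQ(x)^{-m_x}$, so
\begin{equation}
\label{shannon}
B\le\sum_xm_x\log\frac1{Q(x)}+|S|+n\log(|S|+1)\ .
\end{equation}
In the lower bounds below, $B$ refers to this algorithm.

Suppose the clients of a dynamic protocol send at most $kB+C|S|$ bits in
expectation, for every $S$. If $S$ is a long sequence of independent draws
from a distribution $P$ with entropy $H$ then, by~(\ref{shannon}) with
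$Q=P$, some position in $S$ has expected cost at most $kH+k+C+1$. A server
that knows $P$ can simulate the earlier conversations by itself. We thus
obtain a static protocol with that expected cost and the same bounds on
rounds and on $\sigma$.

For one round, Gagie's counting argument~\cite{Gag08} now shows that
Theorem~\ref{one} is optimal. Given $m$ uniformly random messages, run the
static protocol on their empirical distribution, whose entropy is at most
$\log m$. For each setting of the coins, the server's transmission followed
by the $m$ replies is a prefix-free encoding of the messages. Therefore
\[\sigma+m(k\log m+k+C+1)\ge m\log n\ .\]
With $m=\lfloor(n/2^{C+1})^{1/k}/4\rfloor$ this gives
$\sigma\ge km=\Omega(kn^{1/k})$, for constant $C\ge0$ and
$1\le k\le(\log n-C-1)/2$.

For more rounds, we treat the server's replies to all short strings as a
single object, as in message switching~\cite{CR04}; see also~\cite{ADHP06}.
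This object is too small to say much about a large random set of messages.
Hence a conversation about a member of that set begins like a conversation
about a uniformly random message. We can use this to analyse all the rounds
together, instead of eliminating them one by one.

In a conversation, let $z_i$ be the number of bits the client has sent by
the end of round $i$. We may merge rounds with empty replies, so
$0=z_0<z_1<\cdots$. For $c\ge0$, let $R_c$ be the number of rounds $i$ with
$z_{i-1}\le c$, and let $Z_c=\min(z_{R_c},L)$. The message's cost is at
least $Z_c$. From now on, let
\[s=\lceil\log(12\sigma L^6)\rceil\quad\mbox{and}\quad\delta=1/L^2\ .\]

\begin{lem}
\label{sample}
Fix the client's program, which may use private or shared coins. For each
integer $j$ with $s\le j\le L$ there is a multiset $A_j$ of $2^j$ messages
such that the following holds, however the server behaves. The probability
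of any event determined by $(R_{j-s},Z_{j-s})$ changes by at most $\delta$
when the message is drawn uniformly from $A_j$ instead of from all $n$
messages.
\end{lem}

\begin{pf}
Let $c=j-s$ and fix the coins the client sees. The pair $(R_c,Z_c)$ lies in
$\{1,\ldots,L\}^2$. It is determined by the message and the restriction of
the server's strategy to strings of length at most $c$. There are at most
$(2^{\sigma+1})^{2^{c+1}}\le2^{4\sigma2^c}$ such restrictions and $2^{L^2}$
sets of pairs. A restriction and a set of pairs together define a set of
messages.

Choose the members of $A_j$ independently and uniformly. By Hoeffding's
inequality, the fraction of $A_j$ in a given set exceeds that set's density
by more than $\delta/2$ with probability at most
$\exp(-2^j\delta^2/2)\le\exp(-6\sigma L^22^c)$. Call $A_j$ bad if this
happens for any of our sets. The probability that $A_j$ is bad is at most
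\[\exp\left(4\sigma2^c+L^2-6\sigma L^22^c\right)\le e^{-L^2}\le\delta/2\ .\]
Our sets are closed under complement so, unless $A_j$ is bad, all the
deviations are at most $\delta/2$ in absolute value. By averaging, some
fixed $A_j$ is bad with probability at most $\delta/2$ over the coins, and
this multiset has the stated property.
\qed
\end{pf}

\begin{thm}
\label{detlower}
Let $k\ge1$, $C\ge0$ and $1\le r\le\lceil\log n\rceil$. If the clients of a
deterministic $r$-round protocol send at most $kB+C|S|$ bits for every $S$,
then
\[\sigma=\Omega\left(\frac{n^{1/(k+k^2+\cdots+k^r)}}{2^C\log^7n}\right)\ .\]
\end{thm}

\begin{pf}
We may assume $L\ge3$. Let $h=\lceil\log L+C\rceil+2$ and $b_0=0$. For
$1\le i\le r$, let $j_i=b_{i-1}+s$ and $b_i=\lceil k(j_i+h)\rceil$. Then
$b_i\le k(b_{i-1}+s+h+1)$, so $b_r\le\gamma(s+h+1)$. We will show that
$b_r>\log n-1$. This gives $s>(\log n)/\gamma-h-2$, and the theorem follows
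because $2^s<24\sigma L^6$ and $2^h<2^{C+3}L$.

Assume $b_r\le\log n-1$, and consider any strategy the server uses. At least
half the messages cost more than $b_r$. For each of them there is a first
round $i\le r$ with $z_i>b_i$. Then $z_{i-1}\le b_{i-1}<z_i$ and $b_i<L$, so
$Z_{b_{i-1}}>b_i$. Thus, for some $i$, a uniformly random message has
$Z_{j_i-s}>b_i$ with probability at least $1/(2r)>\delta$. By
Lemma~\ref{sample}, some $x\in A_{j_i}$ costs more than $b_i$.

Let $Q$ be the average of the uniform distributions on
$A_{j_1},\ldots,A_{j_r}$, which does not depend on the strategy. Since
$\log(1/Q(x))\le j_i+\log L$, the message $x$ costs more than
$k(\log(1/Q(x))+C+2)$. The server is deterministic, so its strategy for each
client is determined by the earlier messages. We can therefore build a
sequence $S$ in which every message has this property. By~(\ref{shannon}),
the clients send more than
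\[kB+C|S|+k\bigl(|S|-n\log(|S|+1)\bigr)\]
bits, which is a contradiction when $S$ is long enough.
\qed
\end{pf}

Against a randomized server we cannot pick the worst message each time.
Instead we draw the index $j$ from a distribution whose tail is proportional
to $1/j$, the usual hard distribution for bidding problems. The result
applies even to protocols with no worst-case bound on rounds. Adler {\it et
al.}~\cite{ADHP06} forced $r$ rounds with probability $2^{-O(r\log r)}$; we
obtain $2^{-O(r)}$.

\begin{thm}
\label{randlower}
For any constants $k>1$ and $C\ge0$ there is a constant $D$ with the
following property. Consider a static protocol, possibly randomized, whose
client sends at most $kH+C$ bits in expectation for every distribution. If
$r\ge1$ and $D\rho^r\lceil\log(12\sigma L^6)\rceil\le\log n$ then, for some
distribution, the protocol uses more than $r$ rounds with probability at
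least $1/(Dr\rho^r)$.
\end{thm}

\begin{pf}
Let $g_0=(2k+C+2)/(\rho-k)$, $J=\lceil s\rho^re^{g_0}\rceil$ and $G=J/s$.
Write $G=\rho^re^g$, so $g_0\le g\le g_0+1$. If $D\ge e^{g_0}+2$ then
$J+s\le\log n$.

Choose $j\in\{s,\ldots,J\}$ so that $\Pr[j\ge y]=s/y$ for each integer $y$
in that range, and let $\mu_j$ be the probability of $j$. Let $P$ be the
distribution of a uniformly random member of $A_j$. The expectation of $j$
is at most $s(1+\ln G)$ and its entropy is at most $\log L\le s$, so $P$ has
entropy $H\le s(2+\ln G)$.

Now give the server $P$, but draw the client's message uniformly from all
$n$ messages, and let $F=\sum_j\mu_jZ_{j-s}$. By Lemma~\ref{sample}, the
expected cost under $P$ is at least $\mathrm{E}[F]-L\delta\ge\mathrm{E}[F]-1$.
Since $k\ln\rho=\rho-1$, it follows that
\begin{equation}
\label{budget}
\mathrm{E}[F]/s\le k(2+\ln G)+C+1=r(\rho-1)+kg+2k+C+1\ .
\end{equation}

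Consider a conversation whose cost exceeds $J$ and in which $p=R_{J-s}$ is
at most $r$. Then $z_{p-1}\le J-s<z_p$. Let $y_i=z_i+s$ for $0\le i<p$ and
let $y_p=J$. If $1\le i<p$ and $y_{i-1}\le j<y_i$, then $Z_{j-s}+s=y_i$. If
$y_{p-1}\le j\le J$, then $Z_{j-s}+s\ge y_p$. Therefore
\[F+s\ge\sum_{i=1}^{p-1}y_i\left(\frac s{y_{i-1}}-\frac s{y_i}\right)
+y_p\frac s{y_{p-1}}
=s+s\sum_{i=1}^p\left(\frac{y_i}{y_{i-1}}-1\right)\ .\]
The ratios $y_i/y_{i-1}$ have product $G$. Padding them with $r-p$ ones and
applying the inequality of arithmetic and geometric means, we get
\[F/s\ge r(G^{1/r}-1)=r(\rho e^{g/r}-1)\ge\Lambda\ ,
\quad\mbox{where }\Lambda=r(\rho-1)+\rho g\ .\]

Let $q=\Pr[R_{J-s}>r]$. The cost is at most $J$ with probability at most
$2^J/n\le2^{-s}\le\delta$, and $F$ is never negative, so
$\mathrm{E}[F]/s\ge(1-q-\delta)\Lambda$. With~(\ref{budget}), this gives
\[(q+\delta)\Lambda\ge(\rho-k)g-2k-C-1\ge1\ .\]
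Also $\Lambda\le r(G^{1/r}-1)\le G\le L/4$, because $s\ge4$, so
$2\delta\le1/(2\Lambda)$. By Lemma~\ref{sample}, a random member of $A_J$
takes more than $r$ rounds with probability at least
$q-\delta\ge1/\Lambda-2\delta\ge1/(2\Lambda)$. Since $\mu_J=1/G$, the
probability under $P$ is at least $1/(2\Lambda G)$. This is at least
$1/(Dr\rho^r)$ when $D$ is large enough in terms of $k$ and $C$.
\qed
\end{pf}

For randomized protocols with a given number of rounds,
Theorems~\ref{random} and~\ref{randlower} determine the server's exponent
only to within a constant factor. That is enough to determine the number of
rounds almost exactly.

\begin{cor}
\label{rounds}
Let $k>1$ be constant, $n$ sufficiently large and $\log^4n\le\sigma\le n$.
Consider the least $r$ such that every dynamic instantaneous compression
algorithm yields an $r$-round protocol in which the server sends at most
$\sigma$ bits per message and the clients send at most $kB+2|S|$ bits. For
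deterministic protocols, and for randomized protocols whose clients' bound
holds in expectation, this number is respectively
\[\log_k\frac{\log n}{\log\sigma}\pm O(1)\qquad\mbox{and}\qquad
\log_\rho\frac{\log n}{\log\sigma}\pm O(1)\ .\]
The second expression also gives the least number of rounds for the static
problem with expected cost $kH+C$, for any constant $C\ge k+2$.
\end{cor}

\begin{pf}
Notice that $\gamma=\Theta(k^r)$. For the upper bounds, take the least $r$
for which $n^{1/\gamma}$, or $n^{1/\rho^{r-1}}$, is at most $\sigma^{1/5}$.
This $r$ has the stated size. It is $O(\log\log n)$, so
$r^5\log^3n=o(\sigma^{4/5})$. We can thus apply Theorem~\ref{main}, or
Theorem~\ref{random} and the remark after it.

For the lower bounds, $\log\log n$ and $s$ are both $O(\log\sigma)$.
Theorem~\ref{detlower} then gives $k^r=\Omega(\log n/\log\sigma)$.
Theorem~\ref{randlower} gives $\rho^r=\Omega(\log n/\log\sigma)$ for static
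protocols and so, by the reduction following~(\ref{shannon}), for randomized
dynamic ones.
\qed
\end{pf}

\end{document}
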